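\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\wt}{\mathrm{wt}}

\title{Exact minimum resolution kernels of even degree in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the non-negative Chebyshev kernel of total degree $r$ on $[-1,1]^n$ with minimum resolution, for even $r$ and $n\ge Cr^4$, where $C$ is an absolute constant. The kernel is unique, and it is the convolution square of the Perron vector of an $\ell_1$-ball in $\Z^n$. In this range the decoupled semidefinite hierarchy of Kirschner and de Klerk reaches the optimum at level $(n+1)r/2$ and no earlier. For each even $r\ge 50$ and almost all $n$, the optimum cannot be expressed by radicals. For $n=2$ and all $r$ we give a closed form, and prove the stabilization that these authors observed numerically.
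\end{abstract}

\section{Introduction}
Non-negative kernels give polynomial approximations that are free of Gibbs oscillations. On $[-1,1]^n$ with the product Chebyshev measure, Kirschner and de Klerk \cite{KdK} consider non-negative kernels
\[
K_r(x,x')=\sum_{\alpha\in\N^n,\ |\alpha|\le r}2^{H(\alpha)}g_\alpha T_\alpha(x)T_\alpha(x'),\qquad g_0=1,
\]
where $T_\alpha$ is a product of Chebyshev polynomials, $|\alpha|=\sum_i|\alpha_i|$, and $H(\alpha)$ counts the non-zero entries of $\alpha$. The approximation error is controlled by the \emph{resolution}. Its square is the mean of $\|x-x'\|^2K_r(x,x')$, which equals $\sum_i(1-g_{e_i})$.

It is convenient to pass to the torus $\T^n=(\R/2\pi\Z)^n$ with its uniform probability measure $\mu$. Put $K(\theta)=K_r(\cos\theta,(1,\dots,1))$. Then $K_r(\cos\theta,\cos\theta')$ is the average of the $2^n$ values $K(\theta_1\pm\theta_1',\dots,\theta_n\pm\theta'_n)$, so $K_r\ge0$ if and only if $K\ge0$. From now on, a \emph{kernel of degree $r$} is a non-negative trigonometric polynomial $K$ that is even in each variable, has frequencies $|\alpha|\le r$, and satisfies $\int K\dd\mu=1$. The best possible squared resolution is
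\begin{equation}\label{problem}
\sigma^2_{r,\infty}=n-\max_K\int SK\dd\mu,\qquad S(\theta)=\sum_{i=1}^n\cos\theta_i .
\end{equation}

A kernel has \emph{level} $r'$ if $K=\sum_j|q_j|^2$, where the $q_j$ are polynomials of total degree at most $r'$ in $z_1=e^{\imath\theta_1},\dots,z_n=e^{\imath\theta_n}$. Restricting \eqref{problem} to level $r'\ge r$ gives the semidefinite program (SDP) of \cite[Section 6.1]{KdK}, with value $\sigma^2_{r,r'}$. The kernels tabulated in \cite{KdK} have $r'=r$. Strictly positive trigonometric polynomials are sums of squares (see \cite[Section 2.4]{KdK}), so $\sigma_{r,r'}$ decreases to $\sigma_{r,\infty}$.

Two questions are left open in \cite{KdK}. The first asks for solutions in closed form. The second concerns stabilization in $r'$: for $n=2$ the computed values are constant from $r'=r+\lfloor (r-1)/2\rfloor$ on, and no such pattern was found for $n\ge3$.

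\subsection*{Outline and contributions}
We answer both questions for the decoupled hierarchy when $r$ is even and $n\ge Cr^4$. The main step is a sharp lower bound on the resolution of \emph{all} kernels, whether or not they are sums of squares. In Section~\ref{sec:quad} we prove a stability result for Gauss--Hermite quadrature. In Section~\ref{sec:sym} we rewrite \eqref{problem} in terms of power sums, which are nearly Gaussian. In Section~\ref{sec:lower} we apply the quadrature along lines in these coordinates and obtain the bound. Section~\ref{sec:dec} determines the level of stabilization. Section~\ref{sec:closed} treats closed forms and the case $n=2$, and shows that some restriction on the dimension is necessary.

\subsection{Prior and related work}
For $n=1$, problem \eqref{problem} was solved by Fej\'er \cite{Fejer}. In several variables one usually multiplies univariate kernels, as in \cite{LS} and the recent paper \cite{GKV}. The computations in \cite{KdK} show that this is not optimal.

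The construction that we prove optimal is not new. Taking the convolution square of a first Dirichlet eigenfunction is due to Yudin \cite{Yudin}. Its discrete version is also the optimal density in Lasserre's hierarchy of upper bounds \cite{Las} for a linear objective on the hypercube, a case analyzed by de Klerk and Laurent \cite{dKL}. This gives optimality among sums of squares of polynomials of degree $r/2$. The cone of non-negative polynomials is larger, and our contribution is optimality over that cone. The closest result that we know is due to Ehm, Gneiting and Richards \cite{EGR}. They solve the continuous problem with spectrum in a Euclidean ball, where rotational symmetry leaves a single variable. For total degree, symmetry leaves $r$ variables.

Bounding non-negative densities by positive quadrature rules is a classical idea; see \cite{MPSV} for its use in polynomial optimization. We also borrow Edgeworth expansions, the moving plane method, and a standard construction of polynomials with all zeros on the unit circle.

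\subsection{Notation}
We write $\widehat f(\alpha)$ for Fourier coefficients, $\mathbf 1_k=e_1+\dots+e_k$, and $\|\cdot\|$ for the Euclidean norm. The standard Gaussian measure, in any dimension, is $\gamma$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. Constants in $O(\cdot)$ are absolute. For even $r\ge2$ we put
\[
m=r/2,\qquad d=m+1,\qquad D=r+1=2d-1,\qquad \rho=40\sqrt d,\qquad \varepsilon=n^{-1/2}.
\]
For a polynomial $p=\sum_\beta p_\beta y^\beta$ let $[p]=\sum_\beta|p_\beta|\rho^{|\beta|}$. A function on $\T^n$ or $\Z^n$ is \emph{invariant} if it is unchanged by permutations and sign changes of the coordinates.

\subsection{Hermite polynomials}
The monic Hermite polynomials are defined by $e^{tx-t^2/2}=\sum_k\He_k(x)t^k/k!$. The polynomials $h_k=\He_k/\sqrt{k!}$ are orthonormal for $\gamma$ and satisfy
\begin{equation}\label{rec}
xh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1},\qquad h_k'=\sqrt k\,h_{k-1}.
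\end{equation}
The zeros of $h_k$ are the eigenvalues of the symmetric tridiagonal matrix $J_k$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. The largest zero $\zeta_k$ increases with $k$ and is at most $2\sqrt{k-1}$. By \eqref{rec},
\begin{equation}\label{ratio}
\frac{h_{k-1}(z)}{h_k(z)}=\frac1{\sqrt k}\sum_{\zeta:\,h_k(\zeta)=0}\frac1{z-\zeta}.
\end{equation}
For $g=\sum_k b_kh_k$ we define $N(g)=\sum_k10^{|d-k|}|b_k|$. If $\deg g<4d$, then \eqref{rec} gives
\begin{equation}\label{ops}
N(xg)\le\rho N(g),\qquad N(g')\le\rho N(g),\qquad \|xg\|_2\le\rho\|g\|_2 .
\end{equation}

\subsection{Main result}
Let $A$ be the adjacency matrix of the subgraph of the grid $\Z^n$ induced by $\mathbf B=\{\alpha:|\alpha|\le m\}$. Let $\Lambda$ be its largest eigenvalue and $u$ the corresponding positive unit eigenvector, which is invariant. Put
\[
\Psi(\theta)=\sum_{\alpha\in\mathbf B}u_\alpha e^{\imath\alpha\cdot\theta}.
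\]
Then $\Psi^2$ is a kernel of degree $r$, and $\int S\Psi^2\dd\mu=u^TAu/2=\Lambda/2$.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for all even $r\ge2$ and all $n\ge Cr^4$.
\begin{enumerate}
\item[(i)] We have $\sigma^2_{r,\infty}=n-\Lambda/2$, and $\Psi^2$ is the only optimal kernel.
\item[(ii)] We have $\sigma_{r,r'}=\sigma_{r,\infty}$ if and only if $r'\ge(n+1)r/2$.
\end{enumerate}
\end{theorem}

Before symmetry reduction, the SDP at this level has a matrix variable of order at least $2^n$. In contrast, invariant vectors on $\mathbf B$ are indexed by the partitions of $0,\dots,m$, so $\Lambda$ and $\Psi$ come from an eigenvalue problem whose size does not depend on $n$. For instance, $\Lambda^2=2n$ for $r=2$, and $\Lambda^2=6n-3$ for $r=4$. Formulas of this kind do not persist.

\begin{corollary}\label{radicals}
Fix an even $r\ge50$. For all $n$ outside a set of density zero, $\sigma^2_{r,\infty}$ is not expressible by radicals over $\mathbb Q$.
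\end{corollary}

In two variables there is an elementary formula for every degree.

\begin{theorem}\label{two}
Let $n=2$ and $r\ge1$. If $r'\ge r+\lfloor(r-1)/2\rfloor$, then $\sigma^2_{r,r'}=\sigma^2_{r,\infty}=1-\cos\frac{2\pi}{r+2}$.
\end{theorem}

The proofs follow once the auxiliary results are in place. In Sections~\ref{sec:sym}, \ref{sec:lower} and \ref{sec:level} we assume that $r$ is even and $n\ge Cr^4$, with $C$ sufficiently large.

\section{Stability of Gauss--Hermite quadrature}\label{sec:quad}
The smallest weights of the $d$-point Gauss--Hermite rule are exponentially small in $d$. They nevertheless stay positive under perturbations of constant size, if size is measured in the norms $N(\cdot)$ and $[\,\cdot\,]$. This is why the threshold in Theorem~\ref{main} is polynomial in $r$.

\begin{lemma}\label{quad}
Let $d\ge2$, and let $\phi,w$ be real univariate polynomials with
\[
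\deg(\phi-h_d)<d,\qquad N(\phi-h_d)\le\tfrac1{10},\qquad \deg w<2d,\qquad [w-1]\le\tfrac1{10}.
\]
\begin{enumerate}
\item[(a)] The polynomial $\phi$ has $d$ simple zeros $\xi_1,\dots,\xi_d$, all in $(-4\sqrt d,4\sqrt d)$.
\item[(b)] If $\deg p<d$ and $p(\xi_j)\ge0$ for all $j$, then $\int pw\dd\gamma\ge\frac12\,10^{-d}\|p\|_2$.
\item[(c)] If $\phi(\lambda)=0$ and $\lambda\ge(1-\frac1{4d})\zeta_d$, then $\lambda$ is the largest zero of $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $1\le k\le d$. By \eqref{ratio}, $|h_{k-1}(z)/h_k(z)|\le\frac12$ for $|z|\ge4\sqrt d$. Hence $|\phi|\ge\frac9{10}|h_d|$ in this region, and the zeros of $\phi$ lie inside the circle $\Gamma=\{|z|=4\sqrt d\}$. On $\Gamma$ we have $\operatorname{Re}\frac z{z-\zeta}\ge\frac23$ whenever $|\zeta|\le2\sqrt d$, so \eqref{ratio} also gives $|h_{k-1}/h_k|\ge\frac16\sqrt{k/d}$. Since $d!/k!\ge(d/e)^{d-k}$ and $6\sqrt e<10$, we obtain
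\begin{equation}\label{circle}
10^{k-d}|h_d|\le|h_k|\le2^{k-d}|h_d|\quad\text{on }\Gamma,\qquad 0\le k\le d .
\end{equation}
Let $v$ be a real polynomial with $\deg v<d$. By \eqref{circle} and Cauchy--Schwarz,
\begin{equation}\label{vbound}
|v|^2\le\tfrac13\|v\|_2^2\,|h_d|^2\quad\text{and}\quad |h_d|\le10^d\qquad\text{on }\Gamma .
\end{equation}

Divide with remainder: $v^2=q\phi+\operatorname{rem}(v^2)$, where $q=\sum_{k\le d-2}q_kh_k$. We claim that
\begin{equation}\label{quot}
|q_k|\le10^{d-k}\|v\|_2^2 .
\end{equation}
The function $\operatorname{rem}(v^2)/\phi$ is holomorphic on and outside $\Gamma$ and vanishes at infinity. So for $x$ inside $\Gamma$,
\[
q(x)=\frac1{2\pi\imath}\oint_\Gamma\frac{v(z)^2}{\phi(z)(z-x)}\dd z .
\]
Let $\gamma_d$ be the $d$-point Gauss--Hermite measure. It is positive, supported in $[-2\sqrt d,2\sqrt d]$, and agrees with $\gamma$ up to degree $2d-1$. Thus $q_k=\int qh_k\dd\gamma_d$. As $h_k(x)$ is orthogonal to $(h_k(z)-h_k(x))/(z-x)$, we have for $z\in\Gamma$
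\[
\left|\int\frac{h_k(x)}{z-x}\dd\gamma_d(x)\right|=\frac1{|h_k(z)|}\left|\int\frac{h_k(x)^2}{z-x}\dd\gamma_d(x)\right|\le\frac1{2\sqrt d\,|h_k(z)|}.
\]
Therefore $|q_k|\le2\max_\Gamma|v|^2/|\phi h_k|$, and \eqref{quot} follows from \eqref{circle} and \eqref{vbound}.

By \eqref{ops}, we have $\int v^2w\dd\gamma\ge\frac9{10}\|v\|_2^2$ and $N(w\phi-h_d)\le\frac1{10}+\frac1{10}\cdot\frac{11}{10}<\frac14$. Since $q$ is orthogonal to $h_d$, \eqref{quot} yields $|\int q\phi w\dd\gamma|\le\frac14\|v\|_2^2$. Consequently
\begin{equation}\label{pd}
\int\operatorname{rem}(v^2)\,w\dd\gamma\ge\tfrac12\|v\|_2^2 .
\end{equation}
So $(v_1,v_2)\mapsto\int\operatorname{rem}(v_1v_2)w\dd\gamma$ is an inner product on $\R[x]/(\phi)$. Multiplication by $x$ is self-adjoint for it, and its minimal polynomial is $\phi$ up to a scalar. This proves (a).

Let $\ell_j$ be the Lagrange polynomials of the nodes $\xi_j$. Then $\operatorname{rem}(\ell_j^2)=\ell_j$. By \eqref{vbound} and the maximum principle, $1=\ell_j(\xi_j)\le10^d\|\ell_j\|_2$. Hence \eqref{pd} gives $\int\ell_jw\dd\gamma\ge\frac12\,10^{-d}\|\ell_j\|_2$. Writing $p=\sum_jp(\xi_j)\ell_j$ and using the triangle inequality proves (b).

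For (c), compare $J_{d-1}$ entrywise with the lower right block of $J_d$. This gives
\[
\zeta_{d-1}\le\sqrt{\tfrac{d-2}{d-1}}\;\zeta_d\le\left(1-\tfrac1{2d}\right)\zeta_d .
\]
Let $x\ge\lambda$ and $1\le k<d$. Every zero $\zeta$ of $h_k$ then satisfies $x-\zeta\ge\frac12(\zeta_d-\zeta)>0$. By \eqref{ratio}, \eqref{rec} and $h_{k+1}(\zeta_d)\ge0$,
\[
0<\frac{h_{k-1}(x)}{h_k(x)}\le2\,\frac{h_{k-1}(\zeta_d)}{h_k(\zeta_d)}\le\frac{2\zeta_d}{\sqrt k}\le4\sqrt{\frac{d-1}k}.
\]
Multiplying these bounds gives $0<h_{k-1}(x)\le(4\sqrt e)^{d-k}h_{d-1}(x)\le10^{d-k}h_{d-1}(x)$. Thus $\phi'(x)\ge\frac9{10}\sqrt d\,h_{d-1}(x)>0$ for all $x\ge\lambda$.
\end{proof}

\section{Symmetry reduction}\label{sec:sym}
\subsection{Power sum coordinates}
Define
\[
y_k(\theta)=\sqrt{\frac2n}\sum_{i=1}^n\cos k\theta_i,\qquad y=(y_1,\dots,y_D)=(y_1,y').
\]
Give the monomial $y^\nu$ the \emph{weight} $\wt(\nu)=\sum_kk\nu_k$. Invariant trigonometric polynomials are symmetric polynomials in the $\cos\theta_i$, and $n\ge D$. So for $k\le D$, those of degree at most $k$ correspond bijectively to the polynomials in $y$ of weight at most $k$. We use the same letter for both, and so regard an invariant kernel as a polynomial on $\R^D$. The next lemma shows that it is non-negative on a large ball.

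\begin{lemma}\label{range}
Every $b\in\R^D$ with $\|b\|\le2\rho$ equals $y(\theta)$ for some $\theta\in\T^n$.
\end{lemma}

\begin{proof}
Put $p_k=\sqrt{n/2}\,b_k$ and $M=\lfloor n/(2D)\rfloor$. Let $q$ be the Taylor polynomial of degree $D$ of $\exp(-\sum_{k\le D}p_kz^k/(kM))$. We have $\sum_k|p_k|/(kM)=O(\varepsilon D\rho)\le\frac12$. Hence $|q-1|\le\sqrt e-1<1$ on the closed unit disc, and the real polynomial $Q=q^M$ has no zeros there. Its degree is at most $n/2$.

The function $z^nQ(1/z)/Q(z)$ is holomorphic on the closed disc, unimodular on the circle, and zero at the origin. So $P(z)=Q(z)+z^nQ(1/z)$ has no zeros in the open disc. Since $P(z)=z^nP(1/z)$ and $P(0)=1$, we get $P(z)=\prod_{i=1}^n(1-ze^{\imath\theta_i})$ with real $\theta_i$. Finally, $P\equiv Q$ modulo $z^{D+1}$. Comparing logarithms gives $\sum_ie^{\imath k\theta_i}=p_k$ for $k\le D$.
\end{proof}

Below, $t=(t_1,\dots,t_D)$ and $\tau(s)=\sqrt2\sum_kt_k\cos ks$. Integrals in $s$ are averages over $\T$. Let $\Omega=\{y'\in\R^{D-1}:\|y'\|\le\rho\}$.

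\begin{lemma}\label{edge}
There is a real polynomial $W$ on $\R^D$ of degree at most $D$ such that
\[
\int F(y(\theta))\dd\mu(\theta)=\int FW\dd\gamma
\]
for all polynomials $F$ of degree at most $D$. Moreover, $\|W\|_4\le2$, and $[W(\cdot,y')-1]\le\frac1{10}$ for all $y'\in\Omega$.
\end{lemma}

\begin{proof}
For $t\in\C^D$, with $t\cdot t=\sum_kt_k^2$, put
\[
E(t)=e^{-t\cdot t/2}\int e^{t\cdot y(\theta)}\dd\mu(\theta)=e^{-t\cdot t/2}\left(\int e^{\varepsilon\tau}\right)^n .
\]
We have $\int\tau=0$, $\int\tau^2=t\cdot t$, $\int|\tau|^2=\|t\|^2$ and $|\tau|\le\sqrt{2D}\|t\|$. For $\|t\|\le8\rho$, Taylor's formula therefore gives $\log E(t)=O(\varepsilon\sqrt D\|t\|^3)=O(\varepsilon d^2)$. As $n\ge Cr^4$, we get $|E-1|\le\frac1{20}$ on this ball. By Cauchy's inequality, the homogeneous parts of $E$ satisfy $E_0=1$ and $|E_j(t)|\le\frac1{20}(\|t\|/8\rho)^j$ for $j\ge1$ and all $t$. Define
\[
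W(y)=\sum_{j=0}^D\int E_j(y+\imath x)\dd\gamma(x).
\]
This operation replaces each $t^\beta$ by $\prod_k\He_{\beta_k}(y_k)$. So $W$ is real, and $\int e^{t\cdot y}W\dd\gamma=e^{t\cdot t/2}\sum_{j\le D}E_j(t)$. Hence the moments agree up to degree $D$.

In dimension $M$ we have $\int\|x\|^{2k}\dd\gamma=M(M+2)\cdots(M+2k-2)\le(M+k)^k$. So the $L^p(\gamma)$ norm of $\|x\|$ is at most $\rho$ when $M\le2D$ and $p\le4D$. It follows that $\|W-1\|_4\le\frac1{20}\sum_{j\ge1}8^{-j}$. It also follows that $|W(y)-1|\le\frac1{20}\sum_{j\ge1}2^{-j}=\frac1{20}$ for complex $y$ with $\|y\|\le3\rho$. Cauchy's inequality on $|y_1|=2\rho$ now gives the last claim.
\end{proof}

\subsection{The Perron vector}
Put $\lambda=\Lambda/\sqrt{2n}$ and
\begin{equation}\label{Phi}
\Phi=(2S-\Lambda)\Psi=\sqrt{2n}\,(y_1-\lambda)\Psi .
\end{equation}
The equation $Au=\Lambda u$ says that all frequencies of $\Phi$ satisfy $|\alpha|=d$. In particular, $\Phi$ is orthogonal to every trigonometric polynomial of degree at most $m$.

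\begin{lemma}\label{perron}
We have $\lambda\ge(1-\frac1{4d})\zeta_d$, and $0<\widehat\Phi(\alpha)\le\widehat\Phi(\mathbf 1_d)$ whenever $|\alpha|=d$.
\end{lemma}

\begin{proof}
Compress $A$ to the normalized indicator vectors of the sets $\{\alpha\in\{0,\pm1\}^n:|\alpha|=k\}$, $0\le k\le m$. The result is tridiagonal, with off-diagonal entries $\sqrt{2k(n-k+1)}$ for $1\le k\le m$. Comparison with $J_d$ gives $\lambda\ge(1-d/n)\zeta_d$, and the first claim follows.

Extend $u$ by zero to $\Z^n$. The reflection $\alpha^*=(\alpha_2+1,\alpha_1-1,\alpha_3,\dots,\alpha_n)$ is an automorphism of the grid that fixes the hyperplane $\alpha_1-\alpha_2=1$. Let $U=\{\alpha:\alpha_1-\alpha_2\ge2\}$. For $\alpha\in U$, the point $\alpha^*$ lies on the segment from $\alpha$ to $(\alpha_2,\alpha_1,\alpha_3,\dots,\alpha_n)$, so $|\alpha^*|\le|\alpha|$.

Put $v_\alpha=\max\{u_\alpha-u_{\alpha^*},0\}$ on $U$, and $v_\alpha=0$ elsewhere. If $v_\alpha>0$, then $\alpha,\alpha^*\in\mathbf B$. Subtracting the eigenvalue equations at these two points gives $\Lambda v_\alpha\le(Av)_\alpha$. So $Av\ge\Lambda v$ on $\mathbf B$. Taking the inner product with $u$ shows that equality holds, and hence $v$ is a multiple of $u$. As $v_0=0$, we get $v=0$.

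Thus $u_{(a,0,\dots)}\le u_{(1,a-1,\dots)}$ for $a\ge2$, where the other coordinates are the same on both sides. Repeating this step and using invariance, we find $u_\beta\le u_{\mathbf 1_m}$ whenever $|\beta|=m$. Now $\widehat\Phi(\alpha)$ is a non-empty sum of at most $d$ such entries, while $\widehat\Phi(\mathbf 1_d)=d\,u_{\mathbf 1_m}$.
\end{proof}

This bound on the coefficients is enough to place $\Phi$ close to a Hermite polynomial. We normalize it as $\widetilde\Phi=\sqrt{d!}\,(2n)^{-d/2}\,\Phi/\widehat\Phi(\mathbf 1_d)$.

\begin{lemma}\label{close}
The polynomial $\widetilde\Phi(y)-h_d(y_1)$ has degree less than $d$ in $y_1$. For $y'\in\Omega$,
\[
N\bigl(\widetilde\Phi(\cdot,y')-h_d\bigr)=O(\varepsilon d^{3/2})\le\tfrac1{10}.
\]
\end{lemma}

\begin{proof}
Consider $G=\prod_{i=1}^n(1+\varepsilon\tau(\theta_i))$ as a formal power series in $t$. The coefficient $G_\nu$ of $t^\nu$ is $(2n)^{-|\nu|/2}\sum_\alpha e^{\imath\alpha\cdot\theta}$, where $\alpha$ runs over the vectors having exactly $\nu_k$ entries of modulus $k$ for every $k\ge1$. By Lemma~\ref{perron},
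\begin{equation}\label{expand}
\widetilde\Phi=\sqrt{d!}\sum_{\wt(\nu)=d}c_\nu\,(2n)^{-(d-|\nu|)/2}\,G_\nu,\qquad 0<c_\nu\le1,\quad c_{de_1}=1 .
\end{equation}

Write $\tau(s)^l=a_{l,0}+\sqrt2\sum_{k\ge1}a_{l,k}\cos ks$. Each $a_{l,k}$ is a form of degree $l$ in $t$ with non-negative coefficients, and its monomials have weight at least $k$. We have $\sum_i\tau(\theta_i)^l=na_{l,0}+\sqrt n\sum_{k\ge1}a_{l,k}y_k$. Expanding $\log G$ therefore gives $G=e^{t_1y_1-t_1^2/2}\,e^{V}$, where
\[
V=\sum_{k=2}^D\Bigl(t_ky_k-\frac{t_k^2}2\Bigr)-\sum_{l\ge3}\frac{(-1)^l\varepsilon^{l-2}}l\,a_{l,0}-\sum_{l\ge2}\frac{(-1)^l\varepsilon^{l-1}}l\sum_{k\ge1}a_{l,k}y_k .
\]
Write $e^V=\sum_\kappa P_\kappa(y)t^\kappa$. The polynomial $P_\kappa$ involves only the $y_k$ with $k\le\wt(\kappa)$. Its degree in $y_1$ is at most $|\kappa|/2$, because every term of $V$ containing $y_1$ is linear in $y_1$ and has degree at least two in $t$. Insert $G_\nu=\sum_{a\le\nu_1}P_{\nu-ae_1}\He_a(y_1)/a!$ into \eqref{expand} and put $j=d-a$. This gives
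\begin{equation}\label{Bj}
\widetilde\Phi=\sum_{j=0}^dB_j(y)\,h_d^{(j)}(y_1),\qquad B_j=\sum_{\wt(\kappa)=j}c_{\kappa+(d-j)e_1}(2n)^{-(j-|\kappa|)/2}P_\kappa .
\end{equation}
Here $B_0=1$, and $B_j$ has degree at most $j/2$ in $y_1$. This proves the first claim.

Let $\bar V$ be the number obtained from $V$ by taking absolute values of all coefficients and substituting $y_k=\rho$ and $t_k=\bar t_k:=\rho(\varepsilon\rho)^{k-1}$. At $t=\bar t$ we have $\sum_{k\ge2}\bar t_k\le2\varepsilon\rho^2$ and $\sum_{k\ge0}a_{l,k}\le\tau(0)^l\le(2\rho)^l$. Hence
\[
\bar V\le2\varepsilon\rho^3+2\varepsilon^2\rho^4+\sum_{l\ge3}\varepsilon^{l-2}(2\rho)^l+\rho\sum_{l\ge2}\varepsilon^{l-1}(2\rho)^l=O(\varepsilon\rho^3).
\]
If $\wt(\kappa)=j$, then $\rho^j(2n)^{-(j-|\kappa|)/2}\le\bar t^{\,\kappa}$. By \eqref{ops} and \eqref{Bj}, for $y'\in\Omega$,
\[
N\bigl(\widetilde\Phi(\cdot,y')-h_d\bigr)\le\sum_{j=1}^d\rho^j[B_j]\le\sum_{\kappa\ne0}[P_\kappa]\,\bar t^{\,\kappa}\le e^{\bar V}-1=O(\varepsilon d^{3/2}).\qedhere
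\]
\end{proof}

\section{The lower bound on the resolution}\label{sec:lower}
Let $y'\in\Omega$. By Lemmas~\ref{edge} and~\ref{close}, Lemma~\ref{quad} applies to $\phi=\widetilde\Phi(\cdot,y')$ and $w=W(\cdot,y')$. By \eqref{Phi} and Lemma~\ref{perron}, the zeros of $\phi$ are
\begin{equation}\label{nodes}
-4\sqrt d<\xi_1(y')<\dots<\xi_m(y')<\xi_d(y')=\lambda<4\sqrt d .
\end{equation}
The first $m$ of them are the zeros of $\Psi(\cdot,y')$. All points $(\xi_j(y'),y')$ lie in the interior of the ball of Lemma~\ref{range}.

\begin{proposition}\label{lower}
Let $r$ be even and $n\ge Cr^4$. Every invariant kernel $K$ of degree $r$ satisfies $\int SK\dd\mu\le\Lambda/2$, with equality only for $K=\Psi^2$.
\end{proposition}

\begin{proof}
The polynomial $\Phi$ has weight $d$, and its coefficient of $y_1^d$ is a non-zero constant. Division with respect to $y_1$ gives
\[
(\lambda-y_1)K=Q\Phi+R,
\]
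where $Q$ has weight at most $m$, and $R$ has weight at most $D$ and degree less than $d$ in $y_1$. Since $Q$ is orthogonal to $\Phi$, Lemma~\ref{edge} yields
\begin{equation}\label{identity}
\frac\Lambda2-\int SK\dd\mu=\sqrt{\frac n2}\int(\lambda-y_1)K\dd\mu=\sqrt{\frac n2}\int RW\dd\gamma .
\end{equation}
For $y'\in\Omega$, Lemma~\ref{range} and \eqref{nodes} give $R(\xi_j,y')=(\lambda-\xi_j)K(\xi_j,y')\ge0$. Put $c=\frac12\,10^{-d}$. We apply Lemma~\ref{quad}(b) on each line, bound the $L^2$ norm below by the $L^1$ norm, and integrate over $\Omega$. The result is
\[
\int_{\R\times\Omega}RW\dd\gamma\ge c\int_{\R\times\Omega}|R|\dd\gamma .
\]

It remains to control the complement of $\Omega$. Markov's inequality for $e^{\|y'\|^2/4}$ gives $\gamma(\Omega^c)\le2^de^{-400d}$. Gaussian hypercontractivity \cite[Chapter 5]{Janson} states that $\|R\|_4\le3^{D/2}\|R\|_2$ for polynomials of degree at most $D$. Together with $\|R\|_2^3\le\|R\|_1\|R\|_4^2$, this gives $\|R\|_2\le9^d\|R\|_1$. By H\"older's inequality and $\|W\|_4\le2$,
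\begin{align*}
\int RW\dd\gamma&\ge c\|R\|_1-\int_{\R\times\Omega^c}|R|\,(1+|W|)\dd\gamma\\
&\ge\bigl(c-3\cdot9^d\,2^{d/4}e^{-100d}\bigr)\|R\|_1\ \ge\ \tfrac c2\|R\|_1 .
\end{align*}
With \eqref{identity}, this proves the inequality.

If equality holds, then $R=0$. For $y'\in\Omega$, the polynomial $K(\cdot,y')$ then vanishes at $\xi_1,\dots,\xi_m$. It is non-negative near these points, so each is at least a double zero. The degree of $K$ in $y_1$ is at most $2m$, and its coefficient of $y_1^{2m}$ does not depend on $y'$. Hence $K$ is a constant multiple of $\Psi^2$ on $\R\times\Omega$, and so everywhere. The normalization gives $K=\Psi^2$.
\end{proof}

\section{Decoupling the degrees}\label{sec:dec}
\subsection{The level of stabilization}\label{sec:level}
We now regard trigonometric polynomials as Laurent polynomials in $z_1,\dots,z_n$. The Newton polytope of a product is the Minkowski sum of the Newton polytopes of the factors. That of $\Psi$ is $m\mathbf O$, where $\mathbf O=\operatorname{conv}\{\pm e_1,\dots,\pm e_n\}$.

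\begin{lemma}\label{divide}
A complex Laurent polynomial that vanishes at all zeros of $\Psi$ on $\T^n$ is divisible by $\Psi$.
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_k$ be the irreducible factors of $\Psi$, listed with multiplicity. Shephard \cite{Shephard} proved that if all two-dimensional faces of a polytope are triangles, then each of its Minkowski summands is a translate of a non-negative multiple of it. This applies to $\mathbf O$, so $f_j$ has Newton polytope $m_j\mathbf O+v_j$. The vertices are lattice points, which forces $m_j$ to be a positive integer and $v_j\in\Z^n$. After multiplying by monomials we may assume $v_j=0$. Then $\Psi$ is a constant multiple of $\prod_jf_j$, and $\sum_jm_j=m$.

We show that each $f_j$ is invariant. Signed permutations of the coordinates permute the lines $\C f_j$, of which there are at most $m$. The alternating group on $n$ letters is simple, non-abelian and of order larger than $m!$. So it fixes each line, and acts trivially on it. Every frequency of $f_j$ has two zero coordinates, and hence $f_j$ is fixed by all permutations. A sign change maps $f_j$ to a multiple of some $f_l$, so $f_j$ is also fixed by the conjugates of permutations under sign changes. The group generated by these contains all changes of two signs. Using a zero coordinate once more, we see that $f_j$ is invariant.

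Thus $f_j$ is a polynomial in $y$ of weight at most $m_j$. Since $\Psi$ contains the monomial $y_1^m$, we can scale $f_j$ to be monic of degree $m_j$ in $y_1$. By \eqref{nodes}, for $y'\in\Omega$ the polynomials $f_j(\cdot,y')$ have simple real zeros, and no two of them share a zero. So the $f_j$ have real coefficients and are pairwise non-associate. By Lemma~\ref{range}, each of them changes sign on $\T^n$.

The zero set of $f_j$ on $\T^n$ therefore separates $\T^n$ and has dimension $n-1$. If $f_j$ does not divide $g$, then the common zeros of $f_j$ and $g$ form a complex variety of dimension at most $n-2$. Such a variety meets $\T^n$ in real dimension at most $n-2$. So a Laurent polynomial as in the statement is divisible by every $f_j$, and hence by $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Averaging a kernel over all permutations makes it invariant and preserves $\int SK\dd\mu$. So Proposition~\ref{lower} gives $\sigma^2_{r,\infty}=n-\Lambda/2$.

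If $K$ is optimal, then its average is $\Psi^2$, whence $0\le K\le n!\,\Psi^2$. By Lemma~\ref{divide}, $K=\Psi g$ for some $g$. By continuity $|g|\le n!\,|\Psi|$ on $\T^n$, so $\Psi$ also divides $g$. The Newton polytope of $K$ lies in $r\mathbf O$, which is that of $\Psi^2$. Hence $K/\Psi^2$ is constant, and (i) follows.

The polynomial $(z_1\cdots z_n)^m\Psi$ has total degree $(n+1)m$, so $\Psi^2$ has this level. Conversely, suppose $\sigma_{r,r'}=\sigma_{r,\infty}$. The SDP attains its optimum, since its Gram matrices have trace one. By (i), $\Psi^2=\sum_j|q_j|^2$ with non-zero polynomials $q_j$ of degree at most $r'$. By Lemma~\ref{divide}, $\Psi$ divides $q_1$. So the simplex $\{x\ge0:\sum_ix_i\le r'\}$ contains a translate $v+m\mathbf O$. This requires $v_i\ge m$ for all $i$, and then $r'\ge\sum_iv_i+m\ge(n+1)m$.
\end{proof}

Note also that for fixed even $r$, Lemma~\ref{close} gives $\widetilde\Phi(\cdot,0)\to h_d$ as $n\to\infty$. By \eqref{nodes},
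\begin{equation}\label{limit}
\lambda\to\zeta_d,\qquad\text{so that}\qquad n-\sigma^2_{r,\infty}\sim\zeta_d\sqrt{n/2}.
\end{equation}

\subsection{The loss at low levels}
The constant kernel has squared resolution $n$, so \eqref{limit} is the largest possible improvement on it. At any fixed level, and in particular for $r'=r$, the SDP achieves only a vanishing fraction of this improvement as $n\to\infty$.

\begin{proposition}
For all $r'\ge r\ge1$ and $n\ge2r$,
\[
n-\sigma^2_{r,r'}\le(1+\log_2r)\sqrt{r'n}\,\left(\frac{2r}n\right)^{1/(2r)} .
\]
\end{proposition}

\begin{proof}
Write an optimal kernel of level $r'$ as $K=\|\sum_{\alpha\in\N^n}q_\alpha z^\alpha\|^2$, with vectors $q_\alpha$ that vanish for $|\alpha|>r'$. The sequence $q=(q_\alpha)$ has norm one. By averaging, we may assume that its Gram matrix is unchanged by permutations of the variables. Put $a_k=\widehat K(\mathbf 1_k)$, so that $n-\sigma^2_{r,r'}=na_1$.

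For $I\subseteq\{1,\dots,n\}$ let $e_I=\sum_{i\in I}e_i$ and $q^I=(q_{\alpha+e_I})_{\alpha\in\N^n}$. If $I$ and $J$ are disjoint, then
\[
\langle q^I,q^J\rangle=\widehat K(e_I-e_J)=a_{|I|+|J|},
\]
because $K$ is even in each variable. A random $k$-set lies in the support of a given $\alpha$ with $|\alpha|\le r'$ with probability at most $(r'/n)^k$. By symmetry, $\|q^I\|^2\le(r'/n)^k$ for $|I|=k$.

For $k\le r$, let $\bar q$ be the average of $q^I$ over $\lfloor n/k\rfloor$ disjoint $k$-sets. Then
\[
a_k^2=|\langle\bar q,q\rangle|^2\le\|\bar q\|^2\le|a_{2k}|+\frac{2k}n\left(\frac{r'}n\right)^k .
\]
Hence $|a_k|^{1/k}\le|a_{2k}|^{1/(2k)}+(2r/n)^{1/(2r)}\sqrt{r'/n}$. Sum this over the powers of two $k\le r$, and use $a_k=0$ for $k>r$.
\end{proof}

\section{Closed forms and low dimensions}\label{sec:closed}
\subsection{Solvability by radicals}
Write $\He_d(x)=P(x^2)$ or $\He_d(x)=xP(x^2)$, according to the parity of $d$. Schur \cite{Schur} proved that the Galois group of $P$ over $\mathbb Q$ is the full symmetric group when $\deg P>12$.

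\begin{proof}[Proof of Corollary~\ref{radicals}]
Describe an invariant vector on $\mathbf B$ by its values on the orbits. For $n\ge m$, the matrix $A(n)$ of $A$ in these coordinates has fixed size, and its entries are affine functions of $n$ with integer coefficients. The eigenvalues of $A(n)^2/(2n)$ lie in $[0,\lambda^2]$, so by \eqref{limit} they stay bounded. Its characteristic polynomial therefore lies in $\mathbb Q[1/n][X]$. By Gauss's lemma, so do its monic irreducible factors over $\mathbb Q(n)$.

Let $\chi$ be such a factor that has $\lambda^2$ as a root for infinitely many $n$. By \eqref{limit}, its specialization at $1/n=0$ has the root $\zeta_d^2$. Since $d\ge26$, Schur's theorem shows that this specialization has a non-solvable Galois group. That group is a quotient of a decomposition subgroup of the Galois group of $\chi$ over $\mathbb Q(n)$. So the latter is not solvable either.

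By Hilbert's irreducibility theorem \cite[Chapter 3]{Serre}, $\chi$ stays irreducible and keeps its Galois group for all integers $n$ outside a set of density zero. There are finitely many factors, so $\lambda^2$ is not expressible by radicals for almost all $n$. By Theorem~\ref{main}, $\lambda^2=2(n-\sigma^2_{r,\infty})^2/n$ for large $n$, and the claim follows.
\end{proof}

\subsection{Two variables}
\begin{proof}[Proof of Theorem~\ref{two}]
Let $c=\cos\frac\pi{r+2}$. On univariate trigonometric polynomials of degree at most $r$, define $L_\pm(p)=\int(c\pm\cos s)\,p(s)$. The equal weight rule at the $r+2$ odd multiples of $\pi/(r+2)$ is exact up to degree $r+1$, and $\cos s\le c$ at its nodes. So $L_-$ is a non-negative combination of point evaluations. A shift by $\pi$ shows the same for $L_+$.

For a kernel $K$, the polynomial $p(s,t)=K(s+t,s-t)$ is non-negative and has degree at most $r$ in each variable. This substitution preserves $\mu$ and turns $S$ into $2\cos s\cos t$. Hence
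\[
0\le(L_+\otimes L_-+L_-\otimes L_+)(p)=2c^2-\int SK\dd\mu ,
\]
and so $\sigma^2_{r,\infty}\ge2-2c^2=1-\cos\frac{2\pi}{r+2}$.

Now let $a_j=\sin\frac{(j+1)\pi}{r+2}$, let $b$ be the largest odd integer not exceeding $r$, and put
\[
q=\sum_{\substack{0\le j,k\le r\\ j+k\text{ odd}}}a_ja_k\,z_1^{(j+k-1)/2}z_2^{(j-k+b)/2}.
\]
This is a polynomial of total degree at most $r+(b-1)/2=r+\lfloor(r-1)/2\rfloor$. The exponents indexed by $(j,k)$ and $(j',k')$ are at $\ell_1$-distance $\max\{|j-j'|,|k-k'|\}$, so $|q|^2$ has degree at most $r$. The coefficients are real and symmetric in $j$ and $k$, so $|q|^2$ is even in each variable.

The grid neighbors of the exponent indexed by $(j,k)$ are indexed by $(j\pm1,k\pm1)$. Since $a_{j-1}+a_{j+1}=2ca_j$ and $a_{-1}=a_{r+1}=0$, we get $\int S|q|^2\dd\mu=2c^2\int|q|^2\dd\mu$. After normalization, $|q|^2$ attains the bound.
\end{proof}

For $r=3,4,5$ the formula gives $0.6910$, $0.5$ and $0.3765$, which are the stabilized values computed in \cite{KdK}.

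\subsection{Three variables}
Theorem~\ref{main}(i) does not hold in all dimensions.

\begin{example}\label{three}\upshape
Let $n=3$ and $r=4$. Then $a:=\Lambda/2=\sqrt{15}/2$, and $\Psi$ is a multiple of $S(S+a)$. Put $L(f)=\int(a-S)f\dd\mu$, so that $L(\Psi^2)=0$. Consider the invariant polynomial of degree four
\[
f=S\cdot\Bigl(\prod_{i=1}^3(1+\cos\theta_i)-(1-a/3)^3\Bigr).
\]
It vanishes where $S=0$. Where $S=-a$ it is non-negative, by the inequality of arithmetic and geometric means. Direct integration gives
\[
L(f)=\tfrac32\bigl((1-a/3)^3-(2-a)\bigr)<\tfrac32(0.045-0.063)<0 .
\]
Choose $\delta>0$ with $L(f+\delta)<0$. Since $f+\delta$ is positive on the zero set of $\Psi$, compactness gives $f+\delta+M\Psi^2>0$ on $\T^3$ for large $M$. After normalization, this is a kernel with smaller resolution than $\Psi^2$.
\end{example}

\section{Concluding remarks}
For even $r$ and $n\ge Cr^4$, we have found the best kernel and the exact level at which the hierarchy of \cite{KdK} produces it. We have not computed $C$. In this range the degree is small compared with the dimension, so Theorem~\ref{main} says nothing about rates of convergence as $r\to\infty$ with $n$ fixed. We have also not solved the program with $r'=r$ in closed form.

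The exponent $4$ is needed only in Lemma~\ref{edge}. Every other step works for $n\ge Cr^3$. Example~\ref{three} shows that some threshold is required, and it would be interesting to know how it depends on $r$. Odd degrees in high dimension also remain open.

\end{document}
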